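\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{imptheorem}[theorem]{Imported Theorem}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lloyd}{\operatorname{Lloyd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

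\title{Provably converged $k$-means centers from a single uniform sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One iteration of the $k$-means algorithm (Lloyd's algorithm) can be approximated to accuracy $\varepsilon$ from a uniform sample whose size scales as $\varepsilon^{-2}$, whatever the dimension and the number of data points [Chen et al., 2025].
The usual bound on the number of iterations also scales as $\varepsilon^{-2}$, which leads to $\varepsilon^{-4}$ samples for a whole run.
We show that convergence costs no more than one iteration.
The optimal centers of a single batch of $\tilde O(kR^2/\varepsilon^2)$ uniform samples, where $R$ is the cluster radius, move by at most $\varepsilon$ on average under a $k$-means step on the \emph{full} data.
This holds in every dimension, with no balance, separation or margin assumption, and it is optimal up to logarithmic factors even among quantum algorithms.
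We also give a polynomial time algorithm that uses $\tilde O(k^2R^2/\varepsilon^2)$ samples.
The statement is false for general fixed points of the batch.
The proof plays two facts against each other: centroids have short descriptions, and local optimality keeps variance away from cluster boundaries.
\end{abstract}

\section{Introduction}

Given data points $\vec v_1,\ldots,\vec v_n\in\R^d$, the $k$-means problem asks for centers $\bC=(\vec c_1,\ldots,\vec c_k)$ with small cost
\begin{equation}
\cL(\bC):=\frac1n\sum_{i\in[n]}\min_{j\in[k]}\|\vec v_i-\vec c_j\|^2 .
\end{equation}
The \emph{cell} of $\vec c_j$ is the set of points to which it is the nearest center.
Let $p_j$ be the fraction of the data in this cell and let $\boldsymbol\mu_j$ be their mean.
The $k$-means algorithm \cite{Llo82} repeatedly replaces each $\vec c_j$ by $\boldsymbol\mu_j$, and it is stopped when the centers have nearly ceased to move.
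We measure the remaining movement by the \emph{drift}
\begin{equation}
\cD(\bC):=\sum_{j\in[k]}p_j\,\|\vec c_j-\boldsymbol\mu_j\| .
\end{equation}
For cells of equal size, $\cD(\bC)\le\varepsilon$ is exactly the stopping rule used in work on quantum $k$-means \cite{KLLP19,CDLT25}.

A run of the $k$-means algorithm therefore delivers centers that have small drift and cost no more than the initial centers.\footnote{Both properties matter. Small drift alone is achieved by placing one center at the mean of the data and the others far away.}
This paper determines how much of the data must be read to obtain such centers.
Our bounds are in terms of the cluster radius
\begin{equation}
R(\bC):=\max_{i\in[n]}\min_{j\in[k]}\|\vec v_i-\vec c_j\| ,
\end{equation}
which is unchanged by rigid motions and does not grow with the distances between clusters.

\subsection{Prior Work}

Sublinear approximations of a single iteration were developed in \cite{KLLP19,CDLT25}.
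Our starting point is the work of Chen et al.\ \cite{CRS25}.
For balanced cells, they show that $O(k\phi/\varepsilon^2+k\log k)$ uniform samples reproduce one iteration with root mean square error $\varepsilon$, where $\phi\le R^2$ is the within-cluster variance.
They leave the behavior over many iterations open, and they identify the discontinuity of the $k$-means step as the obstacle.

There are three standard routes to a bound on the drift.
The first is to draw a fresh batch at each iteration, as in mini-batch $k$-means \cite{Scu10,Sch23}.
A step with drift above $\varepsilon$ gains $\Omega(\varepsilon^2)$ in cost, so this multiplies the one-step bound by $T=O(R^2/\varepsilon^2)$.
General methods for reusing a sample over $T$ adaptive queries still pay a factor of about $\sqrt T$ \cite{BNS16}.

The second route is to minimize the cost on one batch of size $b$.
For data in a ball of radius $R$, the minimizer has excess cost $\tilde O(R^2\sqrt{k/b})$ \cite{FMN16}.
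The squared drift is at most the excess cost (Lemma~\ref{lem:lloyd}), so $\cD=\tilde O(R(k/b)^{1/4})$.
The rate for the excess cost is sharp \cite{BLL98,CQW26}, so this argument cannot give more.
Better rates are known under conditions on the underlying distribution, such as a nondegenerate Hessian \cite{Pol82} or little mass near the optimal boundaries \cite{Lev15}.
Similarly, uniform samples are known to be coresets on well-separated instances \cite{CK26}.

The third route is uniform convergence over all Voronoi partitions \cite{VC71}, which costs a factor of $d$.
Foster, Sekhari and Sridharan \cite{FSS18} showed that a dependence on $d$ is unavoidable for uniform convergence of non-smooth gradients, and removed it for a single ReLU under a margin assumption.
Their result and \cite{Lev15} are the closest to ours in spirit.
We assume no margin condition.
The property we need concerns only the batch, and the algorithm can enforce it.

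\subsection{Outline and Contributions}

\paragraph{1. Convergence from One Batch:}
Suppose that the cost of $\bC$ on a uniform batch of size $b$ cannot be lowered by changing a single center.
Theorem~\ref{thm:main} shows that, with high probability, every such $\bC$ satisfies
\begin{equation}
\cD(\bC)=\tilde O\big(R(\bC)\sqrt{k/b}\big)
\end{equation}
on the full data.
In particular, the minimizer of the batch cost is quadratically closer to convergence than its worst case excess cost suggests.

\paragraph{2. Polynomial Time Algorithm:}
Algorithm~\ref{alg:main} runs $k$-means on one batch.
It also tries moving each center along the top eigenvector of the points near its boundary.
It gives the same drift guarantee with $k$ times as many samples (Theorem~\ref{thm:poly}).

\paragraph{3. Matching Lower Bound:}
In high dimension, every algorithm needs $\Omega(kR^2/\varepsilon^2)$ queries, even with QRAM access (Theorem~\ref{thm:lower}).
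Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Method} & \textbf{Total samples for drift $\varepsilon$}\\
\midrule
Fresh batch per iteration, balanced cells \cite{CRS25} & $\tilde O(kR^4/\varepsilon^4)$\\
Batch minimizer, via its excess cost \cite{FMN16} & $\tilde O(kR^4/\varepsilon^4)$\\
Uniform convergence over partitions \cite{VC71} & $\tilde O(\mathrm{poly}(k)\,dR^2/\varepsilon^2)$\\
\midrule
Algorithm~\ref{alg:main} (Theorem~\ref{thm:poly}) & $\tilde O(k^2R^2/\varepsilon^2)$\\
Batch minimizer (Theorem~\ref{thm:main}) & $\tilde O(kR^2/\varepsilon^2)$\\
Any classical or quantum algorithm (Theorem~\ref{thm:lower}) & $\Omega(kR^2/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Bounds for data in a ball of radius $R$. The first three rows are the consequences of the cited works described above.}
\label{tab}
\end{table}

\subsection{Fixed points of the batch}

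One might hope that it suffices to run the $k$-means algorithm on the batch until it stops.
In high dimension, however, each sampled point pulls its own center toward itself, and this creates many spurious fixed points \cite{LSC26}.
These can have large drift at every batch size.

\begin{example}\label{ex}
Let $\vec v_i=(y_i,3\vec e_i)\in\R^{n+1}$, where half of the $y_i$ are $+1$ and half are $-1$.
Let $b$ be large and even, and let $n\gg b^2$.
With high probability, the batch has no repeated point and contains both signs at least twice.
Split it into two halves of size $b/2$, with one or two more positive points in the first half than in the second.
Let $\vec c_1,\vec c_2$ be their means.
The first coordinates $\bar y_1,\bar y_2$ of these means satisfy $0<\bar y_1-\bar y_2\le8/b$.
With $\bar y=(\bar y_1+\bar y_2)/2\in(-1,1)$,
\[
\|\vec v_i-\vec c_2\|^2-\|\vec v_i-\vec c_1\|^2=2(y_i-\bar y)(\bar y_1-\bar y_2)+\frac{36}{b}\chi_i ,
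\]
where $\chi_i$ is $1$ on the first half, $-1$ on the second half, and $0$ outside the batch.
\begin{itemize}
\item The first term is at most $32/b$ in absolute value. Hence $(\vec c_1,\vec c_2)$ is an exact fixed point on the batch.
\item Outside the batch, points are assigned by the sign of $y_i$. Hence the drift is at least $1-4/b-o(1)$ as $n\to\infty$, while $R(\bC)<5$.
\end{itemize}
\end{example}

In Example~\ref{ex}, the points near the boundary have large variance in one direction, and a small move in that direction lowers the batch cost.
We show that this is the only way in which the batch can mislead us.
To describe all squared distances to a centroid within error $\Delta$ takes $\tilde O(R^2/\Delta)$ bits, against $\tilde O(R^4/\Delta^2)$ for an arbitrary center.
Such a description settles the assignment of all points except those within $O(\Delta)$ of a tie.
If no move lowers the cost, the unsettled points contribute variance $\tilde O(\Delta)$.
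The product of description length and variance is then the same at every scale, and each scale contributes an error of $\tilde O(R\sqrt{k/b})$.

\subsection{Notation and conventions}

We assume $k\ge2$, $b\ge8k$ and $0<\delta\le1/2$, and we set $\ell:=\lceil\log_2b\rceil$.
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithms of $k$, $b$, $R/\varepsilon$ and $1/\delta$ only.
The initial centers $\bC^0$ are fixed before the batch is drawn.
The index of the center nearest to $\vec x$ is $j(\vec x)$, with ties going to the smallest index.
Empty cells contribute zero to all sums.

We write $P$ for the uniform distribution on the data and $\hP$ for the empirical distribution of the batch.
For a distribution $Q$, the mean of a function $f$ is $Qf$.
The cost, cell fractions and drift on the batch are $\hL$, $\widehat p_j$ and $\widehat\cD$.
Note that $\hL(\bC)\le R(\bC)^2$.

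A \emph{direction} is a tuple $\bU=(\vec u_1,\ldots,\vec u_k)$ with $\|\vec u_j\|\le1$ for all $j$.
Define
\begin{equation}\label{eq:G}
G_Q(\bC,\bU):=Q\,\ip{\vec x-\vec c_{j(\vec x)}}{\vec u_{j(\vec x)}},
\qquad\text{so that}\qquad
G_P(\bC,\bU)=\sum_{j\in[k]}p_j\ip{\boldsymbol\mu_j-\vec c_j}{\vec u_j}.
\end{equation}
Thus $\cD(\bC)=\max_\bU G_P(\bC,\bU)$ and $\widehat\cD(\bC)=\max_\bU G_{\hP}(\bC,\bU)$.

\section{Single-batch algorithm}

Let $\Lloyd(\bC)$ be the result of one $k$-means step on the batch, where a center with an empty cell is reset to its initial position $\vec c_j^0$.
The \emph{margin} of a point with respect to center $j$ is
\[
m_j(\vec x):=\Big|\,\|\vec x-\vec c_j\|^2-\min_{l\ne j}\|\vec x-\vec c_l\|^2\Big| ,
\]
and the \emph{boundary covariance} of center $j$ at scale $\Delta$ is
\[
\vec M_j(\Delta):=\hP\Big[(\vec x-\vec c_j)(\vec x-\vec c_j)^{\mathsf T}\,\Ind[m_j(\vec x)\le\Delta]\Big].
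\]
Algorithm~\ref{alg:main} reads the data only in its first line.

\begin{algorithm}[h]
\caption{Single-batch $k$-means with boundary steps}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $\vec v_1,\ldots,\vec v_n$, initial centers $\bC^0$, batch size $b$
\State Draw $b$ data points independently and uniformly, and set $\bC^-=\bC^0$.
\Loop
\State Set $\bC=\Lloyd(\bC^-)$, and start a list of candidates with $\Lloyd(\bC)$.
\For{$j\in[k]$ and $\Delta\in\{2^i\hL(\bC)/b:0\le i\le2\ell\}$}
\State Let $\vec u$ be a unit top eigenvector of $\vec M_j(\Delta)$.
\State For each $s\in\{\pm2^{-i}\sqrt\Delta:0\le i<\ell\}$, list $\bC$ with $\vec c_j$ replaced by $\vec c_j+s\vec u$.
\EndFor
\State Let $\bC^+$ be a candidate of least batch cost.
\If{$\hL(\bC^-)-\hL(\bC^+)\le\hL(\bC)/(4b^2)$} \Return $\bC$
\EndIf
\State Set $\bC^-=\bC^+$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

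Call $\bC$ \emph{locally optimal on the batch} if no change of a single center lowers $\hL(\bC)$, and every center whose batch cell is empty sits at its initial position.
The second condition matters only when $\hL(\bC)=0$.
With this convention, minimizers of $\hL$ are locally optimal.
For a sufficiently large absolute constant $K$, put
\begin{equation}
\theta:=K\sqrt{\frac kb}\,\log(b)\log\Big(\frac b\delta\Big).
\end{equation}

\begin{theorem}\label{thm:main}
For any data in any dimension, with probability at least $1-\delta$, every $\bC$ that is locally optimal on the batch satisfies
\[
\cD(\bC)\le\theta R(\bC)
\qquad\text{and}\qquad
\cL(\bC)\le\hL(\bC)+\theta R(\bC)^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:poly}
For any data in any dimension, with probability at least $1-\delta$, the output $\bC$ of Algorithm~\ref{alg:main} satisfies
\[
\Big(\sum_{j\in[k]}p_j^2\|\vec c_j-\boldsymbol\mu_j\|^2\Big)^{1/2}\le\theta R(\bC)
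\qquad\text{and}\qquad
\cL(\bC)\le\hL(\bC^0)+\theta R(\bC)^2 .
\]
If the data and $\bC^0$ have integer coordinates, the loop is executed $O(b^2\log(2+b\hL(\bC^0)))$ times.
\end{theorem}

Each pass through the loop computes $O(k\log b)$ eigenvectors and $O(k\log^2b)$ batch costs.
The running time in exact arithmetic is therefore polynomial in $b$, $d$ and the bit length of the coordinates.
In terms of sample size, the two theorems read as follows.

\begin{corollary}\label{cor}
Suppose the data and $\bC^0$ lie in a ball of diameter $R$, and let $0<\varepsilon\le R$.
Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item With $b=\tilde O(kR^2/\varepsilon^2)$, a minimizer of $\hL$ has drift at most $\varepsilon$ and cost at most $\min\cL+\varepsilon R$.
\item With $b=\tilde O(k^2R^2/\varepsilon^2)$, the output of Algorithm~\ref{alg:main} has drift at most $\varepsilon$ and cost at most $\cL(\bC^0)+\varepsilon R$.
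\item For any $k_C\ge1$, with $b=\tilde O(kk_C^2R^2/\varepsilon^2)$, the output of Algorithm~\ref{alg:main} has $\|\vec c_j-\boldsymbol\mu_j\|\le\varepsilon$ for every cell with at least $n/k_C$ points.
\end{enumerate}
\end{corollary}

\begin{remark}
The algorithm and its analysis use only inner products.
They therefore apply to kernel $k$-means, where $R\le2$ for a normalized kernel.
\end{remark}

\subsection{Proofs}

Two properties of a solution drive the analysis.
To state the second, define
\begin{equation}
S_j(\Delta,\vec u):=\hP\Big[\ip{\vec x-\vec c_j}{\vec u}^2\;\Ind\big[m_j(\vec x)\le\Delta,\ \ip{\vec x-\vec c_j}{\vec u}^2>4\Delta\big]\Big].
\end{equation}

\begin{definition}
The centers $\bC$ are \emph{anchored} if each $\vec c_j$ is either $\vec c_j^0$ or the mean of some batch points that lie within $2R(\bC)$ of $\vec c_j$.
A direction $\bU$ is \emph{stable} for $\bC$ if
\[
\sum_{j\in[k]}S_j(\Delta,\vec u_j)\le72\,\ell\Delta\qquad\text{for all positive }\Delta\ge\hL(\bC)/b .
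\]
\end{definition}

The main step is the following, which we prove in Section~\ref{sec:transfer}.

\begin{proposition}\label{prop}
With probability at least $1-\delta$, every anchored $\bC$ satisfies $\cL(\bC)\le\hL(\bC)+\theta R(\bC)^2$, and
\[
G_P(\bC,\bU)\le G_{\hP}(\bC,\bU)+\tfrac12\theta R(\bC)
\]
for every direction $\bU$ that is stable for $\bC$.
\end{proposition}

We first show that instability can always be exploited.
No batch point costs more than $b\hL(\bC)$, so a batch point with $m_j(\vec x)\le\Delta$ has
\begin{equation}\label{eq:far}
\|\vec x-\vec c_j\|^2\le b\hL(\bC)+\Delta .
\end{equation}
In particular, $S_j(\Delta,\vec u)=0$ whenever $\Delta\ge b\hL(\bC)$ and $\|\vec u\|\le1$.

\begin{lemma}[Boundary step]\label{lem:step}
Let $\Delta\ge\hL(\bC)/b$ be positive and let $\|\vec u\|\le1$.
If $S_j(\Delta,\vec u)>32\,\ell\Delta\widehat p_j$, then for some $s\in\{\pm2^{-i}\sqrt\Delta:0\le i<\ell\}$, replacing $\vec c_j$ by $\vec c_j+s\vec u$ lowers $\hL$ by at least $\Delta/(2b)$.
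\end{lemma}

\begin{proof}
Write $\tau(\vec x)=\ip{\vec x-\vec c_j}{\vec u}$.
By \eqref{eq:far}, the points counted in $S_j$ have $2\sqrt\Delta<|\tau|\le2b\sqrt\Delta$.
Hence there is $t=2^i\sqrt\Delta$ with $1\le i\le\ell$ such that the set $E=\{m_j\le\Delta,\ t<|\tau|\le2t\}$ accounts for at least a $1/\ell$ fraction of $S_j$.
It follows that
\begin{equation}\label{eq:E}
\hP(E)>8\Delta\widehat p_j/t^2 .
\end{equation}
Let $s=2\Delta/t$, so that $s^2\le\Delta$, and move $\vec c_j$ by $\pm s\vec u$ with a uniformly random sign.

For a batch point $\vec x$, put $\alpha=\|\vec x-\vec c_j\|^2$ and $\beta=\min_{l\ne j}\|\vec x-\vec c_l\|^2$.
Its cost changes from $\min\{\alpha,\beta\}$ to at most $\min\{\alpha\mp2s\tau+s^2,\beta\}$.
If the point keeps its old center, the expected increase is at most $s^2$ inside cell $j$ and zero outside.
For $\vec x\in E$, we instead use center $j$ under the favorable sign and the best other center under the opposite sign.
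Since $|\alpha-\beta|\le\Delta$ and $2s|\tau|>4\Delta$, the expected cost of $\vec x$ is at most
\[
\tfrac12\big(\alpha-2s|\tau|+s^2+\beta\big)\le\min\{\alpha,\beta\}+\tfrac12(\Delta-4\Delta+\Delta)=\min\{\alpha,\beta\}-\Delta .
\]
So $\hL$ changes in expectation by at most $s^2\widehat p_j-\Delta\hP(E)$, which is at most $-\Delta\hP(E)/2$ by \eqref{eq:E}.
Finally, \eqref{eq:E} shows that $E$ contains a batch point, so $\hP(E)\ge1/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By local optimality, each center with a nonempty batch cell is the mean of that cell.
So $\bC$ is anchored, and $G_{\hP}(\bC,\bU)=0$ for every $\bU$.
Lemma~\ref{lem:step} gives $\sum_jS_j(\Delta,\vec u_j)\le32\ell\Delta\sum_j\widehat p_j=32\ell\Delta$, so every direction is stable.
Apply Proposition~\ref{prop} and maximize over $\bU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In every pass, $\hL(\bC^+)\le\hL(\bC)\le\hL(\bC^-)$ by Lemma~\ref{lem:lloyd}.
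A pass that does not return therefore has $\hL(\bC^+)<\hL(\bC^-)/(1+1/(4b^2))$.
For integer inputs, the coordinates of $\bC$ are fractions with denominator at most $b$, so $\hL(\bC)$ is either zero or at least $b^{-3}$.
If it is zero, the algorithm returns in this pass or the next.
This bounds the number of passes.

In the last pass, both $\hL(\bC^-)-\hL(\bC)$ and $\hL(\bC)-\hL(\bC^+)$ are at most $\hL(\bC)/(4b^2)$.
Write $R=R(\bC)$.

\paragraph{Anchoring:}
Let $j^-(\vec x)$ be the assignment under $\bC^-$.
The numbers $\|\vec x-\vec c_{j^-(\vec x)}\|^2-\|\vec x-\vec c_{j(\vec x)}\|^2$ are nonnegative.
By Lemma~\ref{lem:lloyd}, their sum over the batch is at most $b(\hL(\bC^-)-\hL(\bC))\le R^2$.
So the points that were averaged to form $\vec c_j$ lie within $\sqrt2R$ of it, and $\bC$ is anchored.

\paragraph{Stability:}
We claim that every $\bU$ with $\sum_j\|\vec u_j\|^2\le1$ is stable.
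By \eqref{eq:far}, we need only consider $0<\hL(\bC)/b\le\Delta\le b\hL(\bC)$.
The algorithm tries some $\Delta'\in[\Delta,2\Delta]$, and no candidate gains as much as $\Delta'/(2b)$.
If $\vec u$ is the eigenvector that it uses for center $j$, then Lemma~\ref{lem:step} gives
\[
\|\vec M_j(\Delta')\|=\vec u^{\mathsf T}\vec M_j(\Delta')\vec u\le4\Delta'+S_j(\Delta',\vec u)\le36\,\ell\Delta' .
\]
Hence $S_j(\Delta,\vec u_j)\le\vec u_j^{\mathsf T}\vec M_j(\Delta')\vec u_j\le72\,\ell\Delta\|\vec u_j\|^2$, which proves the claim.

\paragraph{Putting it together:}
Since $\Lloyd(\bC)$ is a candidate, Lemma~\ref{lem:lloyd} gives $\widehat\cD(\bC)\le R/(2b)$.
By Proposition~\ref{prop}, $G_P(\bC,\bU)\le\theta R$ whenever $\sum_j\|\vec u_j\|^2\le1$.
In view of \eqref{eq:G}, this is the first inequality of the theorem.
The second follows from Proposition~\ref{prop} and $\hL(\bC)\le\hL(\bC^0)$.
\end{proof}

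\begin{proof}[Proof of Corollary~\ref{cor}]
Anchored centers lie in the ball, so $R(\bC)\le R$.
For any fixed centers $\bC^*$ in the ball, Hoeffding's inequality gives $\hL(\bC^*)\le\cL(\bC^*)+\theta R^2$ with probability at least $1-\delta$.
Take $\bC^*$ to be optimal in the first item, and take $\bC^*=\bC^0$ in the second.
The first item follows once $\theta\le\varepsilon/(2R)$.
The second follows by Cauchy--Schwarz once $\sqrt k\,\theta\le\varepsilon/(2R)$, and the third follows once $k_C\theta\le\varepsilon/R$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop}}\label{sec:transfer}

We use the double sample method of \cite{VC71} and chain through sup-norm covers, as in \cite{SST10}.
Put $r=\sqrt{k/b}$ and $\lambda=\log(b/\delta)$.

\paragraph{A second batch:}
Let $\hP'$ be the empirical distribution of an independent second batch of size $b$, and let $\hL'$ be its cost.
We will show that, with probability at least $1-\delta/2$, all anchored $\bC$ and stable $\bU$ satisfy
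\begin{equation}\label{eq:ghost}
G_{\hP'}(\bC,\bU)-G_{\hP}(\bC,\bU)\le O(r\lambda\ell)R(\bC),
\qquad
\hL'(\bC)-\hL(\bC)\le O(r\lambda\ell)R(\bC)^2 .
\end{equation}
Anchoring and stability always refer to the first batch.

This suffices.
Indeed, suppose that the first batch violates one of the inequalities of the proposition, and fix a witness.
The two functions being averaged are bounded by $R(\bC)$ and $R(\bC)^2$ on the data.
By Chebyshev's inequality, with probability at least $3/4$, the relevant mean under $\hP'$ is within $2R(\bC)/\sqrt b$, respectively $2R(\bC)^2/\sqrt b$, of its mean under $P$.
For $K$ large, \eqref{eq:ghost} then fails.
So the proposition fails with probability at most $(4/3)(\delta/2)\le\delta$.

Pair the $i$th points of the two batches, and condition on the unordered pairs.
The remaining randomness consists of $b$ independent swaps.
Let $X$ be the $2b$ sampled points, and let $Y$ consist of $X$ and the initial centers.
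Neither depends on the swaps, and $|Y|\le3b$.

\paragraph{Localization:}
Fix an anchored $\bC$ and a stable $\bU$ (for instance $\bU=0$).
Each $\vec c_j$ is the mean of a collection $A_j$ of points of $Y$ that lie within $2R(\bC)$ of it.
Choose $\vec a_j\in A_j$.
Let $\rho$ be the largest value of $\|\vec y-\vec a_j\|$, taken over all $j$ and all $\vec y$ that belong to $A_j$ or are points of $X$ in cell $j$.
Then $\rho\le4R(\bC)$, and $\rho$ is a distance between two points of $Y$.
So the \emph{frame} $(\vec a_1,\ldots,\vec a_k,\rho)$ takes at most $(3b)^{k+2}$ values.

If $\rho=0$, every point of $X$ coincides with its center, and both left sides in \eqref{eq:ghost} vanish.
Otherwise we choose units so that $\rho=1$, which does not affect stability.
It remains to bound both left sides by $O(r\lambda\ell)$.

Say that $j$ is \emph{near} $\vec x\in X$ if $\|\vec x-\vec a_j\|\le1$.
This depends only on the frame, and $j(\vec x)$ is always near $\vec x$.
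From now on, minima and maxima over centers run over the indices near $\vec x$.
For these indices, write
\[
D_j(\vec x)=\|\vec x-\vec c_j\|^2\in[0,4],\qquad
\tau_j(\vec x)=\ip{\vec x-\vec c_j}{\vec u_j}\in[-2,2],
\]
and let $\gamma_j=D_j-D_{j(\vec x)}\ge0$.
We omit the argument $\vec x$ when it is clear.

Let $\Delta_0$ be the power of two in $[4r^2,8r^2)$.
Then $\hL(\bC)/b\le4/b\le\Delta_0<1$.
The effect of near ties at scale $\Delta$ is measured by
\[
w_\Delta(\vec x):=\max\big\{|\tau_l-\tau_{j(\vec x)}|:\gamma_l\le\Delta\big\}.
\]
If $l\ne j(\vec x)$ and $\gamma_l\le\Delta$, then both $m_l(\vec x)$ and $m_{j(\vec x)}(\vec x)$ are at most $\Delta$.
Therefore $w_\Delta^2\le16\Delta+4\sum_j\tau_j^2\Ind[m_j\le\Delta,\ \tau_j^2>4\Delta]$, and stability gives
\begin{equation}\label{eq:w}
\hP w_\Delta^2=O(\ell\Delta)\qquad\text{for all }\Delta\ge\Delta_0 .
\end{equation}

\paragraph{A continuous surrogate:}
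The function $\tau_{j(\vec x)}$, whose mean under $Q$ is $G_Q$, jumps at ties.
We replace it by the difference quotient
\[
F:=f(D,\tau),\qquad\text{where}\qquad f(D,\tau):=\frac1r\Big(\min_jD_j-\min_j(D_j-r\tau_j)\Big).
\]
In the sup norm, $f$ is $(2/r)$-Lipschitz in $D$ and $1$-Lipschitz in $\tau$.
If $j_0$ and $j_1$ attain the first and second minimum, then
\begin{equation}\label{eq:sandwich}
\tau_{j_0}\le f(D,\tau)\le\tau_{j_1}.
\end{equation}
In particular, $|F|\le2$ and
\begin{equation}\label{eq:upper}
G_{\hP'}(\bC,\bU)\le\hP'F .
\end{equation}
This inequality needs no information about the margins of the second batch.

\paragraph{Bound for $\hP F$:}
If $l$ minimizes $D_l-r\tau_l$ and $y=\tau_l-\tau_{j(\vec x)}$, then $F-\tau_{j(\vec x)}=y-\gamma_l/r$.
When $\gamma_l\le\Delta_0$, this is at most $w_{\Delta_0}$.
Otherwise $\gamma_l\in(\Delta/2,\Delta]$ for a power of two $\Delta\in(\Delta_0,4]$, and the AM--GM inequality gives
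\[
y-\frac{\gamma_l}{r}\le\frac{ry^2}{4\gamma_l}\le\frac{r\,w_\Delta^2}{2\Delta}.
\]
Add these bounds over the $O(\ell)$ values of $\Delta$ and average over the batch.
By \eqref{eq:w},
\begin{equation}\label{eq:lower}
\hP F\le G_{\hP}(\bC,\bU)+O\big(\sqrt{\ell\Delta_0}+r\ell^2\big)=G_{\hP}(\bC,\bU)+O(r\ell^2).
\end{equation}

\paragraph{Approximations of $F$:}
For each frame, each $j$, and each power of two $\Delta\in[\Delta_0,1]$, fix the cover that Lemma~\ref{lem:cover} gives for the points of $Y$ in the unit ball around $\vec a_j$.
These covers do not depend on the swaps.
Since $\vec c_j$ is in the convex hull of those points, the covers contain $(D_j',\tau_j')$ with
\[
|D_j'(\vec x)-D_j(\vec x)|\le\Delta,\qquad|\tau_j'(\vec x)-\tau_j(\vec x)|\le\sqrt\Delta\qquad\text{whenever $j$ is near $\vec x$}.
\]
Let $F_\Delta=f(D',\tau')$, and let $F_2=0$.
Over all frames and all $(\bC,\bU)$, the function $F_\Delta$ belongs to a fixed family of $\exp(O(k\ell/\Delta))$ functions on $X$.

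\paragraph{Bound for $F_\Delta-F$:}
We claim that
\begin{equation}\label{eq:approx}
\max_X|F_\Delta-F|\le3\Delta/r,\qquad\hP(F_\Delta-F)^2=O(\ell\Delta).
\end{equation}
This is clear for $\Delta=2$.
For $\Delta\le1$, let $\widetilde F=f(D',\tau)$.
The Lipschitz bounds give $|F_\Delta-\widetilde F|\le\sqrt\Delta\le\Delta/r$ and $|\widetilde F-F|\le2\Delta/r$, which proves the first claim.

For the second claim, consider the at most four indices that attain the minima in $f(D,\tau)$ and $f(D',\tau)$.
Comparing with $j(\vec x)$ shows that each such index $l$ satisfies
\[
\gamma_l\le2\Delta+r|\tau_l-\tau_{j(\vec x)}| .
\]
Among them, choose $l$ to maximize $y=|\tau_l-\tau_{j(\vec x)}|$.
By \eqref{eq:sandwich}, both $F$ and $\widetilde F$ are within $y$ of $\tau_{j(\vec x)}$.
Hence
\[
|\widetilde F-F|\le2\min\{y,\Delta/r\}.
\]
If $\gamma_l\le4\Delta$, then $y\le w_{4\Delta}$.
Otherwise $\gamma_l\in(2^{i-1}\Delta,2^i\Delta]$ for some $i\ge3$, and $ry\ge\gamma_l/2$.
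In this case $\Delta/r\le2\Delta y/\gamma_l\le2^{2-i}w_{2^i\Delta}$.
In both cases,
\[
(\widetilde F-F)^2\le64\sum_{i\ge2}4^{-i}w_{2^i\Delta}^2 .
\]
By \eqref{eq:w}, the right side has mean $O(\ell\Delta\sum_i2^{-i})=O(\ell\Delta)$ under $\hP$.
Together with $(F_\Delta-\widetilde F)^2\le\Delta$, this proves \eqref{eq:approx}.

\paragraph{Putting it together:}
At level $\Delta$, there are $\exp(O(k\ell/\Delta))$ possible differences $h=F_\Delta-F_{2\Delta}$.
Apply Lemma~\ref{lem:swap} to each of them, with $t$ a sufficiently large constant multiple of $k\lambda/\Delta$.
By a union bound, its conclusion holds for all differences at all levels with probability at least $1-\delta/4$.
For the differences that come from an anchored $\bC$ and a stable $\bU$, \eqref{eq:approx} then gives
\[
|\hP'h-\hP h|=O\left(\sqrt{\frac{k\lambda}{\Delta}\cdot\frac{\ell\Delta}{b}}+\frac{\Delta}{r}\cdot\frac{k\lambda}{\Delta b}\right)=O(r\lambda).
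\]
The scale $\Delta$ cancels in both terms.
There are $O(\ell)$ levels, the differences add up to $F_{\Delta_0}$, and $\max_X|F-F_{\Delta_0}|\le24r$.
Thus $\hP'F-\hP F\le O(r\lambda\ell)$.
With \eqref{eq:upper} and \eqref{eq:lower}, this proves the first inequality in \eqref{eq:ghost}.

For the second inequality, replace $F$ by $\min_jD_j$ and $F_\Delta$ by $\min_jD_j'$, keeping $F_2=0$.
Now $|F_\Delta-F|\le2\Delta$ on $X$, so \eqref{eq:approx} holds and the same argument applies, again with failure probability at most $\delta/4$. \qed

\section{Quantum lower bound}

\subsection{Computational model}

As in \cite{CRS25}, one QRAM query loads an entire data point, and queries may be made in superposition.
We take the query to be $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus\vec v_i\rangle$, with $\vec v_i$ written in binary.
This model includes classical algorithms that choose which points to read adaptively.

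\subsection{Main result}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $0<\varepsilon\le1/40$.
There are centers $\bC^0$ and a family of datasets, all in a ball of radius $201$ in dimension $O(k/\varepsilon^2)$, with $\cL(\bC^0)=1$ and $n$ arbitrarily large, such that the following holds.
Any quantum algorithm that, on each dataset, returns $\bC$ with $\cL(\bC)\le2$ and $\cD(\bC)\le\varepsilon$ with probability at least $2/3$ makes $\Omega(k/\varepsilon^2)$ queries.
\end{theorem}

By rescaling, the first item of Corollary~\ref{cor} is optimal up to logarithmic factors for all sufficiently small $\varepsilon/R$.
The theorem extends the known hardness of mean estimation in high dimension \cite{CHJ22}, and its last step is the counting argument of \cite{FGGS99}.

\begin{proof}
Let $m=\lfloor(40\varepsilon)^{-2}\rfloor$ and $N=km$.
Take orthonormal vectors $\vec f_j$ and $\vec e_{j,i}$ for $j\in[k]$ and $i\in[m]$.
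For unknown signs $s\in\{\pm1\}^N$, group $j$ consists of the points $\vec c_j^0+s_{j,i}\vec e_{j,i}$, where $\vec c_j^0=200\vec f_j$.
All points are repeated equally often.

\paragraph{Recovering the signs:}
Let $\bC$ be a correct output, and match group $j$ with the center nearest to $\vec c_j^0$.
Call the group \emph{served} if that center is within $20$ of $\vec c_j^0$.
Every point of an unserved group costs more than $19^2$, so at most $2k/361$ groups are unserved.
Served groups are matched with distinct centers, which leaves at most $2k/361$ spare centers.

A center that captures a point of a served group $j$ is within $22$ of $\vec c_j^0$.
It is therefore either matched with group $j$ or spare, and it captures no point of another served group.
Hence all but $4k/361$ of the groups are served and lie entirely in the cell of their matched center.

Guess $s_{j,i}$ to be the sign of the $\vec e_{j,i}$ coordinate of the center matched with group $j$.
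Suppose that a served group $j$ lies entirely in the cell of its center $\vec c_l$.
The $\vec e_{j,i}$ coordinate of $p_l(\boldsymbol\mu_l-\vec c_l)$ is $s_{j,i}/N-p_l\ip{\vec c_l}{\vec e_{j,i}}$, and it has absolute value at least $1/N$ when the guess is wrong.
So $w$ wrong guesses in this group contribute at least $\sqrt w/N\ge w/(N\sqrt m)$ to the drift.
The overall fraction of wrong guesses is therefore at most $\varepsilon\sqrt m+4/361<1/20$.

\paragraph{Counting:}
Let $V=\sum_{t\le N/20}\binom Nt\le2^{0.29N}$, and suppose that the algorithm makes at most $N/20$ queries.
The entries of a query matrix have degree at most one in $s$.
So the final states, over all $s$, lie in a subspace of dimension at most $V$.
Let $\Pi$ be the projector onto this subspace, and let $\{E_z\}$ be the measurement that produces the guess.
For every $s$, the guess $z$ has probability at most $\operatorname{tr}(E_z\Pi)$.
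Each $z$ is within Hamming distance $N/20$ of $V$ strings.
The success probability for uniformly random $s$ is thus at most
\[
2^{-N}V\sum_z\operatorname{tr}(E_z\Pi)\le2^{-N}V^2\le2^{-0.42N}<2/3 .
\]
Hence more than $N/20=\Omega(k/\varepsilon^2)$ queries are needed.
\end{proof}

\section{Outlook}

In terms of the cluster radius, $\tilde\Theta(kR^2/\varepsilon^2)$ data points are necessary and sufficient to find converged centers when the dimension is unrestricted.
One uniform batch attains this bound, and neither adaptive sampling nor quantum access improves on it.
Our guarantee is that the output passes the stopping test on the full data and has nearly the cost of the initial centers or less.
We do not claim that it is close to the particular centers that the full $k$-means algorithm would reach.

Three questions remain.
The one-step bound of \cite{CRS25} depends on the variance $\phi$, which can be much smaller than $R^2$ for heavy-tailed data, and we do not know whether $R^2$ can be replaced by $\phi$ here.
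We also do not know whether the extra factor of $k$ is needed in polynomial time.
Finally, Example~\ref{ex} shows that bad fixed points of the batch exist, but not that the $k$-means algorithm reaches them from an independent initialization.
It would be useful to know when the boundary steps can be omitted.

\appendix

\section{Useful facts}

\subsection{$k$-means cost function}

The following standard lemma applies to the batch as well as to the full data.

\begin{lemma}\label{lem:lloyd}
If $\bC'$ is obtained from $\bC$ by one $k$-means step, with the centers of empty cells placed anywhere, then
\[
\cL(\bC')\le P\|\vec x-\boldsymbol\mu_{j(\vec x)}\|^2=\cL(\bC)-\sum_{j\in[k]}p_j\|\vec c_j-\boldsymbol\mu_j\|^2\le\cL(\bC)-\cD(\bC)^2 .
\]
\end{lemma}

\begin{proof}
Reassigning points to their nearest centers cannot raise the cost.
The equality is the bias--variance decomposition within each cell, and the last step is Jensen's inequality.
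\end{proof}

\subsection{Covering centroids}

The next lemma composes Maurey's sampling argument \cite{Pis81} with a perceptron argument \cite{Zha02}.
The resulting exponent $1/\Delta$ is classical in the language of entropy numbers, where it follows from the estimates in \cite{Car85}.
We include a direct proof.

\begin{lemma}\label{lem:cover}
Let $\vec z_1,\ldots,\vec z_N$ lie in a ball of radius one, and let $0<\Delta\le1$.
There is a set of at most $(2N+1)^{3\lceil16/\Delta\rceil}$ pairs $(D',\tau')\in\R^N\times\R^N$ with the following property.
For every $\vec c$ in the convex hull of the $\vec z_i$ and every $\vec u$ with $\|\vec u\|\le1$, some pair satisfies
\[
\forall i\in[N]:\quad\big|D_i'-\|\vec z_i-\vec c\|^2\big|\le\Delta,\qquad\big|\tau_i'-\ip{\vec z_i-\vec c}{\vec u}\big|\le\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
Translate the ball to the origin.
Put $m=\lceil16/\Delta\rceil$ and $s=m^{-1/2}$.
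Let $W$ be the set of sums of at most $m$ vectors of the form $\pm s\vec z_i$, so that $|W|\le(2N+1)^m$.
For every $\vec u$ with $\|\vec u\|\le1$, there is $\vec u'\in W$ with
\begin{equation}\label{eq:perc}
\|\vec u-\vec u'\|\le1,\qquad\max_i|\ip{\vec z_i}{\vec u-\vec u'}|\le s .
\end{equation}
To find it, start from $\vec u'=\vec 0$.
Whenever some $i$ violates the second bound, add $\pm s\vec z_i$ to $\vec u'$, using the sign of the inner product.
Each addition lowers $\|\vec u-\vec u'\|^2$ by more than $s^2$, so there are at most $m$ additions.

Next, write $\vec c$ as the mean of a distribution on the $\vec z_i$.
The average of $m$ independent draws has expected squared distance at most $1/m$ from $\vec c$.
So some average $\vec c''$ of $m$ of the points has $\|\vec c-\vec c''\|\le s$.
Applying \eqref{eq:perc} to $(\vec c-\vec c'')/s$ gives $\vec c'\in\vec c''+sW$ with
\[
\|\vec c-\vec c'\|\le s,\qquad\max_i|\ip{\vec z_i}{\vec c-\vec c'}|\le s^2 .
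\]
By convexity, both inner product bounds also hold with $\vec c$ in place of $\vec z_i$.

Set $D_i'=\|\vec z_i-\vec c'\|^2$ and $\tau_i'=\ip{\vec z_i-\vec c'}{\vec u'}$.
Since $\|\vec u'\|\le2$, the two errors are
\[
\big|2\ip{\vec z_i-\vec c}{\vec c-\vec c'}+\|\vec c-\vec c'\|^2\big|\le5s^2\le\Delta,
\qquad
\big|\ip{\vec z_i-\vec c}{\vec u-\vec u'}-\ip{\vec c-\vec c'}{\vec u'}\big|\le4s\le\sqrt\Delta .
\]
There are at most $N^m|W|^2$ choices of $(\vec c',\vec u')$.
\end{proof}

\subsection{Concentration inequalities}

\begin{imptheorem}[Hoeffding's inequality \cite{Hoe63}]
Let $Z_1,\ldots,Z_b$ be independent, with $Z_i$ taking values in an interval of length $a_i$.
Then, for every $t>0$,
\[
\Pr\bigg(\Big|\sum_i(Z_i-\mathbb E Z_i)\Big|>\Big(\frac t2\sum_ia_i^2\Big)^{1/2}\bigg)\le2e^{-t}.
\]
\end{imptheorem}

We use a standard consequence in which only the second moment on the first batch appears.

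\begin{lemma}\label{lem:swap}
Fix $b$ pairs of points and a function $h$ with $|h|\le H$ on them.
Split each pair between two batches independently and uniformly at random, and let $\hP,\hP'$ be the empirical distributions.
With probability at least $1-4e^{-t}$,
\[
|\hP'h-\hP h|\le4\sqrt{\frac{t\,\hP h^2}{b}}+\frac{4Ht}{b}.
\]
\end{lemma}

\begin{proof}
The quantity $V=\hP h^2+\hP'h^2$ does not depend on the split.
Apply Hoeffding's inequality to $h$ and to $h^2$.
With probability at least $1-4e^{-t}$,
\[
|\hP'h-\hP h|\le2\sqrt{tV/b}
\qquad\text{and}\qquad
V-2\hP h^2\le2H\sqrt{tV/b}\le\frac V2+\frac{2H^2t}{b}.
\]
The second inequality gives $V\le4\hP h^2+4H^2t/b$.
Substituting this into the first proves the lemma.
\end{proof}

\end{document}
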